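# THE RATE OF THE DIFFERENTIAL CORRECTION ALGORITHM ON A FINITE SET WHEN BEST APPROXIMATIONS ARE DEGENERATE OR DO NOT EXIST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrodale, Powell and Roberts proved that the original differential correction algorithm converges quadratically when a best rational approximation exists and is normal. We study the algorithm without these hypotheses, for approximations of type $(m,n)$ on a finite set of at least $m+n+1$ points. The unmodified algorithm is shown to converge quadratically for all data outside an algebraic hypersurface, whether or not a best approximation exists. For arbitrary data we prove R-quadratic convergence under almost every normalization of the denominator, unless the minimax error is zero and is not attained. In that case the rate is exactly R-linear. An example shows that the restriction on the normalization cannot be omitted. For generalized rational functions on a finite set we obtain a necessary and sufficient condition for R-quadratic convergence under almost every normalization.

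**1. Introduction.** Let $f$ be a real function on $X=\{x_1<\cdots<x_N\}$, let $\Pi_j$ be the space of real polynomials of degree at most $j$, and let $N\ge m+n+1$. An *approximation* is a ratio $P/Q$ with $P\in\Pi_m$, $Q\in\Pi_n$ and $Q>0$ on $X$. The minimax error

$$\Delta^*=\inf_{P,Q}\ \max_{x\in X}|f(x)-P(x)/Q(x)| \tag{1.1}$$

may or may not be attained.

Given an approximation $P_k/Q_k$ with maximum error $\Delta_k>\Delta^*$, the original differential correction algorithm of Cheney and Loeb [4] obtains $(P_{k+1},Q_{k+1})$ from the linear program

$$\text{maximize } w\quad\text{subject to}\quad |fQ-P|\le\Delta_kQ-wQ_k\ \text{ on }X,\qquad \nu(Q)\le1. \tag{1.2}$$

It terminates if $\Delta_k=\Delta^*$. The usual normalization is

$$\nu(Q)=\max_j|q_j|,\qquad Q(x)=\sum_{j=0}^nq_jx^j. \tag{1.3}$$

More generally, by a *normalization* we mean any function

$$\nu(Q)=\max_{0\le j\le r}|\ell_j(Q)|, \tag{1.4}$$

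with linear functionals $\ell_j$, that is positive for every nonzero $Q$ that is nonnegative on $X$. A *run* is a sequence generated from any starting approximation, with any choice among the optimal solutions of (1.2). We write $e_k=\Delta_k-\Delta^*$.

Barrodale, Powell and Roberts [1] use (1.3). They show that $e_k\to0$ in all cases. Their main theorem is that $e_{k+1}\le Ce_k^2$ if there is a best approximation $P^*/Q^*$ that is *normal*, which means that $P^*$ and $Q^*$ are coprime and that $\deg P^*=m$ or $\deg Q^*=n$. This is still the rate theorem quoted in recent computational work [8].

Dua and Loeb [7] extend the theorem to an interval. For generalized rational functions, Cheney and Powell [5] prove superlinear convergence when there is a unique solution with a positive denominator, and they show by an example that the rate can be only linear when no best approximation exists. The same iteration occurs in fractional programming [6]. There Borde and Crouzeix [2] obtain the order $(1+\sqrt5)/2$, and the order two in the linear case, under regularity conditions near the solution. Gugat [9], [10] secures superlinear convergence by changing the iteration. As far as we know, all of these fast rates require denominators that stay away from zero, and those for the unchanged iteration also require a unique limit.

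Such assumptions are a real restriction. For $m,n\ge1$ there is an open set of data that have no best approximation (see § 3). Moreover, even when a best approximation exists, the denominators can oscillate or tend to zero at points of $X$ if it is degenerate.

We prove three statements, which are collected in Theorem 3.

First, with (1.3) or any other normalization, the bound $e_{k+1}\le Ce_k^2$ holds for all data outside an algebraic hypersurface, as well as for the data covered by [1].

Second, if $\Delta^*>0$ or if $\Delta^*$ is attained, then almost every normalization gives $e_k\le C\rho^{2^k}$ with $\rho<1$, and $e_{k+1}/e_k\to0$. No further condition is placed on $f$. For instance, it is enough to apply (1.3) to the coefficients of $Q$ in a random basis.

Third, if $\Delta^*=0$ is not attained, then $e_k$ lies between two geometric sequences, whatever the normalization.

The proofs are given in § 2. In § 3 we exhibit a problem with a unique best approximation for which (1.3) allows a run with $e_k\sim1/k$. Thus the words "almost every" are needed in the second statement.

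**2. Theory.** Theorem 1 gives the properties that are common to all runs, including lower bounds on the error. Theorem 2 gives conditions for quadratic convergence, and Theorem 3 determines when ratios of polynomials satisfy them. Until Theorem 3, we allow $P$ and $Q$ to range over any two linear spaces of functions on $X$, provided that the second space contains a positive function. Hence Theorems 1 and 2 apply to generalized rational functions, in any number of variables.

We write $z=(P,Q)$ and $z_k=(P_k,Q_k)$, and we use maximum norms. The letters $C$, $c$ and $\rho$ denote positive constants, with $\rho<1$. They may depend on the problem and on the run, and may change from line to line, but they do not depend on $k$.

We use the theorems of Farkas and Gordan and the finite generation of polyhedral cones [12]. We also use Hoffman's error bound [11]: *for each matrix $A$ there is a constant $C$ such that, whenever the system $Az\ge b$ is consistent, every point $z'$ lies within $C\|(b-Az')_+\|$ of a solution.* It takes the place of the strong unicity theorem used in [1].

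The role of the best approximation is played by the polyhedral cone

$$K=\{(P,Q):\ Q\ge0,\ \ |fQ-P|\le\Delta^*Q\ \text{ on }X\}. \tag{2.1}$$

It contains the limit points of every normalized minimizing sequence, so $K\ne\{0\}$. Let $Z$ be the set of points of $X$ at which all the denominators in $K$ vanish. The numerators vanish there too. Let $Y$ be the set of points at which some pair in $K$ has $Q>0$ and $|fQ-P|=\Delta^*Q$.

We fix a combination $\hat z=(\hat P,\hat Q)$ of the generators of $K$ with positive coefficients. Then $\hat Q>0$ outside $Z$, and any inequality of (2.1) that is active at $\hat z$ is active throughout $K$. A best approximation exists if and only if $Z$ is empty.

Our two conditions are as follows.

**(R)** Some pair $(P,Q)$ satisfies $|fQ-P|<\Delta^*Q$ at every point of $Z$.

**(S)** The denominators in $K$ are proportional to one another on $Y$.

Condition (R) holds trivially if a best approximation exists.

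Suppose that $\Delta_k>\Delta^*$. Any normalized approximation with a smaller error is feasible in (1.2) for some $w>0$, and the feasible points with $w\ge0$ form a compact set. Hence (1.2) has an optimal value $w_k>0$, and $Q_{k+1}>0$, $\Delta_{k+1}<\Delta_k$ and $\nu(Q_{k+1})=1$. We scale the starting pair so that $\nu(Q_1)=1$, and we note that the sequence $z_k$ is bounded. With $\theta_k=w_k/e_k$, the constraints of (1.2) give

$$|fQ_{k+1}-P_{k+1}|-\Delta^*Q_{k+1}\le e_k(Q_{k+1}-\theta_kQ_k)\quad\text{on }X. \tag{2.2}$$

This inequality shows what has to be proved. The new error at $x$ exceeds $\Delta^*$ by at most $e_k\{1-\theta_kQ_k(x)/Q_{k+1}(x)\}$, so an iteration is effective unless the denominator increases markedly at some point. We shall control such increases by a linear program that is the limit of (1.2), and by a counting argument at points where the denominator is small.

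Let $d_k$ be the distance from $z_k$ to $K$. Since $|fQ_k-P_k|\le(\Delta^*+e_k)Q_k$, Hoffman's bound gives

$$d_k\le Ce_k. \tag{2.3}$$

Next define the linear map

$$(Lz)(x,\sigma)=\Delta^*Q(x)-\sigma\{f(x)Q(x)-P(x)\},\qquad x\in X,\ \sigma=\pm1. \tag{2.4}$$

Functions on $X$ are regarded, when necessary, as functions of $(x,\sigma)$ that do not depend on $\sigma$. A *multiplier* is a vector $\mu\ge0$ such that $\mu\cdot Lz=0$ for every pair $z$.

The inequality $Lz>0$ would yield an approximation with error less than $\Delta^*$. Therefore, by Gordan's theorem, a nonzero multiplier exists. By the same theorem, (R) holds if and only if no nonzero multiplier is supported over $Z$. Further, if $\mu(x,\sigma)>0$, then $(Lz)(x,\sigma)=0$ throughout $K$. Hence every multiplier is supported over $Y\cup Z$.

Each multiplier defines a functional $\lambda(u)=\sum\mu(x,\sigma)u(x)$ on the functions $u$ on $X$. These functionals form a finitely generated cone $\Lambda$. We write $u\preceq v$ if $\lambda(u)\le\lambda(v)$ for all $\lambda\in\Lambda$, which is a finite system of linear inequalities. Farkas' lemma states that

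$$u\preceq v\quad\text{if and only if}\quad Ly+v-u\ge0\ \text{ for some pair }y. \tag{2.5}$$

In particular, (2.2) implies that

$$\theta_kQ_k\preceq Q_{k+1}. \tag{2.6}$$

THEOREM 1. *For any normalization and any run that does not terminate, $e_k$ decreases to zero, and*

$$\theta_k\ge c,\qquad Q_{k+1}\ge c\,e_kQ_k. \tag{2.7}$$

*Moreover:*

(a) *if $\Delta^*=0$, then $e_k\le C\rho^k$;*

(b) *if* (R) *fails, then $e_k\ge c\rho^k$;*

(c) *if no best approximation exists, then $e_k\ge c\rho^{2^k}$.*

*Proof.* For $x\in X$ and $e>0$, let $M_x(e)$ be the maximum of $Q(x)$ over the polytope

$$|fQ-P|\le(\Delta^*+e)Q,\qquad\nu(Q)\le1.$$

The function $M_x$ is positive and nondecreasing. By Cramer's rule, the basic solutions of this system are rational functions of $e$. Their feasibility, and the comparisons between their objective values, depend on the signs of finitely many rational functions. These signs are constant for small $e>0$, so $M_x$ agrees there with a single rational function. It follows that $M_x(e/2)\ge cM_x(e)$ for $0<e\le e_1$.

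Let $(P,Q)$ be the mean of $N$ pairs that attain the values $M_x(e_k/2)$, $x\in X$. Since $Q_k(x)\le M_x(e_k)$, we have $Q\ge(c/N)Q_k$. Thus $(P,Q)$ is feasible in (1.2) with $w=ce_k/(2N)$, which proves the first part of (2.7). The second part follows from the inequality $\Delta_kQ_{k+1}\ge w_kQ_k$, which is contained in (1.2).

To prove convergence we use the product of the values of the denominator, as in [1]. Suppose that $\Delta^*=0$, or that $e_k$ does not tend to zero. In either case there is $b\in(0,1)$ with $w_k/\Delta_k\ge b$, and hence $Q_{k+1}\ge bQ_k$, for all $k$. Every iteration then multiplies $\prod_xQ_k(x)$ by at least $b^N$. An iteration with $\max_x Q_{k+1}/Q_k>b^{-2N}$ multiplies it by at least $b^{-N}$. As the product is bounded above, at most $k/2+C$ of the first $k$ iterations are of this kind. On each of the others, (2.2) gives

$$e_{j+1}\le e_j\{1-\theta_j\min_xQ_j/Q_{j+1}\}\le(1-cb^{2N})e_j. \tag{2.8}$$

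Therefore $e_k\le C\rho^k$. This proves (a), and it shows that $e_k\to0$ in all cases.

If (R) fails, then some nonzero $\lambda\in\Lambda$ vanishes on all the denominators in $K$. By (2.3), $0<\lambda(Q_k)\le Ce_k$, and by (2.6) and (2.7), $\lambda(Q_{k+1})\ge c\lambda(Q_k)$. This gives (b).

Finally, if no best approximation exists, choose $x\in Z$ and put $t_k=Q_k(x)>0$. Then $t_k\le Ce_k$ by (2.3), so (2.7) gives $t_{k+1}\ge ct_k^2$. Hence $ct_k\ge(ct_1)^{2^{k-1}}$, and (c) follows. ∎

THEOREM 2. *Suppose that* (R) *holds.*

(a) *If* (S) *holds too, then, for every normalization, every run terminates or satisfies $e_{k+1}\le Ce_k^2$.*

(b) *For each $r\ge0$ there is a proper algebraic subset of the space of tuples $(\ell_0,\dots,\ell_r)$ such that, for every normalization* (1.4) *outside this subset, every run terminates or satisfies*

$$e_k\le C\rho^{2^k}\qquad\text{and}\qquad e_{k+1}/e_k\to0.$$

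*The same conclusion holds for $\nu(Q)=|\sum_t\tau^tQ(x_t)|$, for all but finitely many $\tau>0$. The exceptional sets depend on the approximation problem but not on the run.*

*Proof.* By (R) there is a pair $\hat y$ with $L\hat y\ge1$ over $Z$. After multiplying $\hat z$ by a large constant, we have

$$L\hat y+\hat Q\ge1\quad\text{everywhere}, \tag{2.9}$$

and therefore $1\preceq\hat Q$. Consequently the linear program

$$\psi(u)=\min\{\nu(Q):\ (P,Q)\in K,\ u\preceq Q\} \tag{2.10}$$

has a solution for every function $u$ on $X$.

The function $\psi$ is positively homogeneous and is monotone with respect to $\preceq$. It is Lipschitz continuous, because $u\preceq v+\|u-v\|\hat Q$ implies $\psi(u)\le\psi(v)+\|u-v\|\nu(\hat Q)$. If $u>0$, then $\psi(u)>0$, because $\Lambda\ne\{0\}$. Also $\psi(Q)\le\nu(Q)$ for pairs in $K$.

We shall deduce both parts of the theorem from the following condition.

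**(U)** For each $u>0$, the denominators of all the solutions of (2.10) agree on $Y$.

For a run that does not terminate, define

$$\psi_k=\psi(Q_k),\qquad\delta_k=d_k+|1-\psi_k|,\qquad\eta_k=\max_{x\in Y}|Q_{k+1}(x)-\theta_kQ_k(x)|.$$

The set $Y$ is not empty, because it must meet the support of a nonzero multiplier. We have $\delta_k>0$, since $z_k\notin K$. Comparison with the nearest point of $K$ gives $0<\psi_k\le1+Cd_k$, so $\delta_k$ is bounded.

LEMMA. *If* (R) *and* (U) *hold, then, for all large $k$,*

$$\delta_{k+1}\le Ce_k\delta_k,\qquad\eta_k\le C\delta_k,\qquad e_{k+1}\le Ce_k\eta_k. \tag{2.11}$$

*Proof of lemma.* Throughout, $k$ is large. We begin by comparing (1.2) with (2.10). For $u=Q_k$, the solutions of (2.10) are the solutions of the system

$$z\in K,\qquad Q_k\preceq Q,\qquad\nu(Q)\le\psi_k, \tag{2.12}$$

whose matrix does not depend on $k$. The pair $z_k$ violates this system by at most $C\delta_k$. Hence there is a solution $\tilde z_k$ with $\|\tilde z_k-z_k\|\le C\delta_k$.

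By (2.5), the system $Ly\ge Q_k-\tilde Q_k$ is consistent, and $y=0$ violates it by at most $C\delta_k$. It therefore has a solution $y_k$ with $\|y_k\|\le C\delta_k$.

Put $L_kz=Lz+e_kQ$, which is (2.4) with $\Delta_k$ in place of $\Delta^*$. Because $L\tilde z_k\ge0$ and $L\hat z\ge0$, the choice of $y_k$ and (2.9) give

$$L_k(\tilde z_k+e_ky_k)\ge e_kQ_k-C_1e_k^2\delta_k,\qquad L_k(\hat z+e_k\hat y)\ge e_k-Ce_k^2\ge\tfrac12e_k,$$

for some constant $C_1$. Thus the pair

$$z=\tilde z_k+e_ky_k+2C_1e_k\delta_k(\hat z+e_k\hat y)$$

satisfies $L_kz\ge e_kQ_k$ and $\nu(Q)\le\psi_k+Ce_k\delta_k$. Its denominator is positive, and $z/\nu(Q)$ is feasible in (1.2) with $w=e_k/\nu(Q)$. Therefore

$$1/\theta_k\le\psi_k+Ce_k\delta_k. \tag{2.13}$$

By (2.6) we have $\psi_{k+1}\ge\theta_k\psi_k$, so (2.13) gives $1/\psi_{k+1}\le1+Ce_k\delta_k/\psi_k$. Since $e_k\delta_k\to0$, the sequence $1/\psi_k$ is bounded. Using (2.13) again, we obtain

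$$1-Ce_k\delta_k\le\theta_k\psi_k\le\psi_{k+1}\le1+Cd_{k+1}. \tag{2.14}$$

In particular, $\psi_k$ and $\theta_k$ tend to one.

By (2.6) and (2.13), the pair $z_{k+1}/\theta_k$ violates (2.12) by at most $C(e_k\delta_k+d_{k+1})$. It is therefore within a constant multiple of this distance of a solution. By (U), the denominator of that solution agrees with $\tilde Q_k$ on $Y$. As $\|\tilde Q_k-Q_k\|\le C\delta_k$, we deduce that

$$\eta_k\le C(\delta_k+d_{k+1}). \tag{2.15}$$

Now consider a point $x\notin Y$. At this point each generator of $K$ satisfies either $P=Q=0$ or $|fQ-P|<\Delta^*Q$. Hence there is $\gamma>0$ such that all pairs in $K$ satisfy $|fQ-P|\le(\Delta^*-\gamma)Q$ outside $Y$. The pair $z_{k+1}$ satisfies this inequality to within $Cd_{k+1}$. Consequently,

$$\text{if }x\notin Y\text{ and the left side of (2.2) is positive at }x,\text{ then }Q_{k+1}(x)\le Cd_{k+1}. \tag{2.16}$$

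The left side of (2.2) is thus at most $e_k\eta_k$ on $Y$, and at most $Ce_kd_{k+1}$ elsewhere. Hoffman's bound and (2.15) give $d_{k+1}\le Ce_k(\delta_k+d_{k+1})$, and hence $d_{k+1}\le Ce_k\delta_k$. Substitution in (2.14) and (2.15) proves the first two inequalities of (2.11), and also shows that $|\theta_k-1|\le C\delta_k$.

It remains to bound $e_{k+1}$. We now know that $\delta_{k+1}\le\frac12\delta_k$, and that $|Q_{k+1}-Q_k|\le C\delta_k$ on $Y$. Therefore $Q_k$ converges on $Y$ and is within $C\delta_k$ of its limit there. Let $Y_+$ be the subset of $Y$ on which the limit is positive.

Choose a point $\xi_k$ at which the error of $P_{k+1}/Q_{k+1}$ equals $\Delta_{k+1}$. By (2.2),

$$0<e_{k+1}Q_{k+1}(\xi_k)\le e_k\{Q_{k+1}(\xi_k)-\theta_kQ_k(\xi_k)\}.$$

If $\xi_k\in Y_+$, this gives $e_{k+1}\le Ce_k\eta_k$, as required. Otherwise we call the index $k$ *slow*. For a slow index,

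$$\theta_kQ_k(\xi_k)<Q_{k+1}(\xi_k)\le B\delta_{k+1}, \tag{2.17}$$

where $B$ is a constant. The second inequality comes from (2.16) if $\xi_k\notin Y$, and from the convergence of $Q_k(\xi_k)$ to zero at the rate just found if $\xi_k\in Y\setminus Y_+$. We show that only finitely many indices are slow.

Define

$$u_k(x)=\min\Big\{1,\frac{Q_k(x)}{B\delta_k}\Big\},\qquad\Phi_k=\prod_{x\in X}u_k(x)\in(0,1].$$

Since $Q_{k+1}\ge ce_kQ_k$ and $\delta_{k+1}\le Ce_k\delta_k$, there is a constant $b\in(0,1)$ such that $u_{k+1}\ge bu_k$ on $X$. If $k$ is slow, then (2.17) gives, after reducing $b$ if necessary,

$$u_{k+1}(\xi_k)=\frac{Q_{k+1}(\xi_k)}{B\delta_{k+1}}\ge\frac{\theta_kQ_k(\xi_k)}{BCe_k\delta_k}\ge\frac b{e_k}\,u_k(\xi_k).$$

Thus, with $a=b^N$,

$$\Phi_{k+1}\ge a\Phi_k\ \text{ for all large }k,\qquad\Phi_{k+1}\ge a\Phi_k/e_k\ \text{ if $k$ is slow}. \tag{2.18}$$

Choose $k_0$ so that, for $k\ge k_0$, the inequalities (2.18) hold, $e_k\le a^4$, and $e_{k+1}\le a^4e_k$ whenever $k$ is not slow. This is possible because $\eta_k\to0$. Let $k=k_0+j$, and let $s$ be the number of slow indices among $k_0,\dots,k-1$. Then (2.18) gives $1\ge\Phi_k\ge a^{j-4s}\Phi_{k_0}$, and therefore

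$$e_k\le a^{4(j-s)}\le a^{3j}/\Phi_{k_0}.$$

If $k$ is itself slow, then

$$1\ge\Phi_{k+1}\ge a^{j+1}\Phi_{k_0}/e_k\ge a^{1-2j}\Phi_{k_0}^2,$$

which is false for large $j$. This completes the proof of the lemma.

We return to the theorem, and first suppose that (S) holds. Then the denominator of each pair in $K$ equals $\alpha\hat Q$ on $Y\cup Z$, for some $\alpha\ge0$. The multipliers are supported over this set, so $\psi(Q)=\alpha\psi(\hat Q)$, where $\psi(\hat Q)\ge\psi(1)>0$. Putting $\bar Q=\hat Q/\psi(\hat Q)$, we have

$$Q=\psi(Q)\bar Q\quad\text{on }Y,\qquad(P,Q)\in K.$$

A solution of (2.10) satisfies $\psi(u)\le\psi(Q)\le\nu(Q)=\psi(u)$, so its values on $Y$ are determined. Hence (U) holds. Moreover, because $\psi$ is Lipschitz continuous, $|Q_k-\psi_k\bar Q|\le Cd_k$ on $Y$. It follows from (2.14) and (2.3) that

$$\eta_k\le C\{|\psi_{k+1}-\theta_k\psi_k|+d_k+d_{k+1}\}\le Ce_k.$$

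The last inequality of (2.11) now proves (a).

To prove (b), we use the familiar principle that a generic objective gives a linear program a unique solution. The point here is that one exceptional set serves for every $u$.

Take any subset of the linear constraints that express $z\in K$ and $u\preceq Q$. Consider the pairs that satisfy the corresponding homogeneous equations, and let $U$ be the space of their denominators. Only finitely many spaces $U$ arise, and they depend on neither $u$ nor $\nu$. We require that, on each nonzero $U$, any $\min(\dim U,r+1)$ of the functionals $\ell_j$ be linearly independent. This excludes a proper algebraic set of tuples. For $r=0$ and $\ell_0(Q)=\sum_t\tau^tQ(x_t)$ it excludes finitely many $\tau$, because for $Q\ne0$ this sum is a nonzero polynomial in $\tau$.

Let $u>0$, and let $z$ be in the relative interior of the solution set of (2.10). Let $U$ be the space defined by the constraints that are active at $z$, and let $J=\{j:|\ell_j(Q)|=\psi(u)\}$. The difference of the denominators of any two solutions lies in $U$ and is annihilated by $\ell_j$ for all $j\in J$. If $U=\{0\}$, the difference is zero.

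Otherwise, the functionals $\ell_j$, $j\in J$, must be dependent on $U$. For if they were independent, a small feasible change to $z$ would reduce all the numbers $|\ell_j(Q)|$, $j\in J$, contrary to optimality. Our requirement then implies that $|J|>\dim U$, and that these functionals have no common null vector in $U$ except zero. Again the difference is zero, so (U) holds.

By the lemma, $e_{k+1}/e_k\le C\delta_k\to0$. Further, the sequence $\varepsilon_k=e_k+\delta_k$ tends to zero and satisfies $\varepsilon_{k+1}\le C\varepsilon_k^2$. Hence $e_k\le C\rho^{2^k}$. ∎

Theorems 1(b) and 2(b) show that (R) is necessary and sufficient for R-quadratic convergence under almost every normalization. In particular, for generalized rational functions on a finite set, the existence of a best approximation is sufficient, and uniqueness is not needed. We now return to ratios of polynomials.

THEOREM 3. *Let $P\in\Pi_m$, $Q\in\Pi_n$ and $N\ge m+n+1$.*

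(i) *There is a nonzero polynomial $H$ in $N$ variables, depending only on $X$, $m$ and $n$, with the following property. If $H(f(x_1),\dots,f(x_N))\ne0$, or if $f$ has a normal best approximation, then, for* (1.3) *and for every other normalization, every run terminates or satisfies $e_{k+1}\le Ce_k^2$.*

(ii) *If $\Delta^*>0$, or if $\Delta^*$ is attained, then, for almost every normalization in the sense of Theorem* 2(b), *every run terminates or satisfies $e_k\le C\rho^{2^k}$ and $e_{k+1}/e_k\to0$.*

(iii) *If $\Delta^*=0$ and is not attained, then, for every normalization and every run, $c\rho_1^k\le e_k\le C\rho_2^k$ for some $\rho_1,\rho_2\in(0,1)$.*

*Proof.* In case (iii) the set $Z$ is not empty and $\Delta^*=0$, so (R) fails. The assertion follows from Theorem 1(a) and (b).

For (ii) we have to show that $\Delta^*>0$ implies (R). Put $\zeta=|Z|$. As $\hat Q\ne0$, we have $\zeta\le n$. If $\zeta\le m+1$, then (R) is satisfied by $Q=1$ and a polynomial $P$ that interpolates $f$ on $Z$.

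If $\zeta>m+1$, then every numerator in $K$ is zero. We claim that $|f|>\Delta^*$ on $Z$. Indeed, suppose that $|f(x)|\le\Delta^*$ for some $x\in Z$. Choose $Q'\in\Pi_n$ equal to one at $x$ and to zero on the rest of $Z$. Then $(0,\hat Q+\epsilon Q')\in K$ for small $\epsilon>0$, contrary to $x\in Z$.

There is therefore an approximation whose error is less than $\min_Z|f|$. Its numerator $P$ has the sign of $f$ on $Z$. If $Q\in\Pi_n$ interpolates the positive values $P/f$ on $Z$, then $|fQ-P|=0<\Delta^*Q$ on $Z$. Thus (R) holds, and (ii) follows from Theorem 2(b).

For (i) we verify (R) and (S), and apply Theorem 2(a). We include in $H$ the factors $f(x_t)$ and $f(x_s)^2-f(x_t)^2$, $s<t$.

Suppose first that every numerator in $K$ is zero. Then $|f|\le\Delta^*$ outside $Z$, and $|f|=\Delta^*$ on $Y$. If $H\ne0$, it follows that $\Delta^*>0$ and that $Y$ has at most one point. Hence (R) and (S) hold.

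In the remaining case we may choose $\hat z$ so that $\hat P\ne0$, and we adapt the classical alternation argument [3]. Write $\hat P/\hat Q=P_0/Q_0$ in lowest terms, and put

$$\kappa=\min(m-\deg P_0,\ n-\deg Q_0),\qquad\omega(x)=\prod_{\xi\in Z}(x-\xi).$$

The common factor of $\hat P$ and $\hat Q$ vanishes on $Z$, so $\zeta\le\kappa$. Also $Q_0\ne0$ on $X\setminus Z$. Let $T$ be the set of points of $X\setminus Z$ at which $f-P_0/Q_0=\sigma_x\Delta^*$ for some sign $\sigma_x$.

Consider the linear map

$$(P',Q')\mapsto W=P'Q_0-Q'P_0$$

from $\Pi_{m-\zeta}\times\Pi_{n-\zeta}$ to $\Pi_{m+n-\kappa-\zeta}$. Its kernel consists of the pairs $(P_0S,Q_0S)$ with $S\in\Pi_{\kappa-\zeta}$. A count of dimensions shows that the map is onto. For $z=(\omega P',\omega Q')$ we have $Lz=0$ over $Z$, and

$$(Lz)(x,\sigma_x)=\sigma_x\,\omega(x)W(x)/Q_0(x),\qquad x\in T. \tag{2.19}$$

Let $\Delta^*>0$, and take a nonzero multiplier. It vanishes wherever $L\hat z>0$. Hence, apart from points over $Z$, it is supported on the points $(x,\sigma_x)$, $x\in T$, and by (R) it is not zero on all of them. By (2.19), it yields a nontrivial linear combination of values on $T$ that annihilates $\Pi_{m+n-\kappa-\zeta}$. This requires at least $m+n+2-\kappa-\zeta$ points. If $\Delta^*=0$, then $T=X\setminus Z$. Therefore

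$$|T|\ge m+n+2-\kappa-\zeta\ \text{ if }\Delta^*>0,\qquad|T|\ge m+n+1-\zeta\ \text{ if }\Delta^*=0. \tag{2.20}$$

Every pair in $K$ has the form $(\omega P',\omega Q')$. For such a pair the expression (2.19) is zero on $T$, because it is zero for $\hat z$. By (2.20), $W$ has more zeros than its degree allows, so $W=0$. Thus

$$K\subset\{(\omega P_0S,\ \omega Q_0S):\ S\in\Pi_{\kappa-\zeta}\}. \tag{2.21}$$

If $\kappa=\zeta$, then $K$ is a ray and (S) holds. If in addition $\Delta^*>0$ or $\kappa=0$, then (R) holds too. Only two possibilities remain.

The first is that $\Delta^*>0$ and $\kappa>\zeta$. Then $|T|>m+n+2-2\kappa$. The values $f=P_0/Q_0+\sigma_x\Delta^*$ on $T$ are rational functions of $m+n+2-2\kappa$ parameters, namely $\Delta^*$ and the coefficients of $P_0\in\Pi_{m-\kappa}$ and $Q_0\in\Pi_{n-\kappa}$, with one nonzero coefficient of $Q_0$ scaled to one.

The second is that $\Delta^*=0$ and $\kappa\ge1$. Then $|T|>m+n+1-2\kappa$, and the values of $f$ on $T$ are rational functions of $m+n+1-2\kappa$ parameters.

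In either case there are more rational functions than parameters, so they satisfy a nontrivial polynomial equation. There are only finitely many choices of $\kappa$, of $T$, of the signs and of the scaled coefficient. We include one such polynomial for each choice as a factor of $H$. Then $H\ne0$ implies (R) and (S).

Finally, let $P^*/Q^*$ be a normal best approximation. Then (R) holds, because $Z$ is empty. If $P^*\ne0$, then (2.21) applies and shows that $P^*/Q^*=P_0/Q_0$. Normality gives $\kappa=0$, so $K$ is a ray. If $P^*=0$, normality forces $n=0$. In both cases (S) holds. ∎

When no best approximation exists, Theorem 1(c) shows that the order two in (i) and (ii) cannot be improved. Part (ii) is an R-quadratic statement, and we do not claim that the ratio $e_{k+1}/e_k^2$ is bounded in that generality.

**3. Numerical results.** We give two examples, both of which can be worked exactly. The first shows that Theorem 3(i) covers a set of data of positive measure to which the theorem of [1] does not apply.

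Let $m,n\ge1$ and $h>0$. Let $\bar R=\bar P/\bar Q$, where $\bar P\in\Pi_{m-1}$, and where $\bar Q$ is monic of degree $n-1$, positive on $X$ and coprime to $\bar P$. Choose data such that

$$\begin{aligned}f(x_1)&<\bar R(x_1)-h,\\ f(x_t)&=\bar R(x_t)+(-1)^th,&&2\le t\le m+n+1,\\ |f(x_t)-\bar R(x_t)|&<h,&&t>m+n+1.\end{aligned} \tag{3.1}$$

As $\epsilon$ decreases to zero, the maximum error of

$$\frac{(x-x_1)\bar P(x)+\epsilon f(x_1)}{(x-x_1)\bar Q(x)+\epsilon}$$

tends to $h$. Suppose that some approximation $P/Q$ has error at most $h$. Then the polynomial $W=P\bar Q-Q\bar P\in\Pi_{m+n-1}$ satisfies $(-1)^tW(x_t)\ge0$ for $1\le t\le m+n+1$, with strict inequality for $t=1$. This is impossible, since its divided difference of order $m+n$ is zero. Hence $\Delta^*=h$, and there is no best approximation.

The coefficients of $\bar R$, the number $h$ and the free values in (3.1) range over an open subset of $\mathbb R^N$. The same divided difference argument, applied at $x_2,\dots,x_{m+n+1}$ to the difference of two choices of $\bar R$, shows that the data determine these parameters. By invariance of domain, the data (3.1) form an open set. For almost all of them, the unmodified algorithm converges with order exactly two.

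The second example shows the effect of the normalization. Let

$$X=\{-1,0,1\},\qquad f(x)=x,\qquad m=0,\qquad n=1.$$

Every approximation has constant sign on $X$. Therefore $\Delta^*=1$, and the unique best approximation is zero, which is not normal. Suppose that

$$P_k=a,\qquad Q_k=1-(1-a)x,\qquad0<a\le1. \tag{3.2}$$

Then $e_k=a/(2-a)$. The starting approximation $P_1=Q_1=1$, which is the one used in [1], has this form.

The constraints of (1.2) include

$$Q(1)-P\le\Delta_kQ(1)-wQ_k(1),\qquad Q(-1)+P\le\Delta_kQ(-1)-wQ_k(-1),$$

and their sum gives $w\le e_kq_0$. Under (1.3) we thus have $w\le e_k$. Substitution shows that $w=e_k$ is attained by both of the pairs

$$P=a',\qquad Q=1-(1-a')x,\qquad a'=\tfrac12a^2, \tag{3.3}$$

$$P=-a'',\qquad Q=1+(1-a'')x,\qquad a''=a-\tfrac12a^2. \tag{3.4}$$

Each is a vertex of the feasible region. It is determined by $q_0=1$, by both constraints at one end of $X$, and by one constraint at the other end.

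The pair (3.4) has the form (3.2) after the signs of $x$ and $P$ are reversed, and this reversal leaves the problem and (1.3) unchanged. Hence there is a run that selects (3.4), or its reflection, on every iteration. For this run $a_{k+1}=a_k-\frac12a_k^2$. Thus $a_k\to0$ and

$$1/a_{k+1}-1/a_k=1/(2-a_k)\to\tfrac12,$$

which gives $ke_k\to1$. The existence and uniqueness of the best approximation therefore do not ensure even linear convergence under (1.3).

Now use the normalization $\nu(Q)=|Q(\frac12)|$. Scaling $Q_k$ only rescales $w$, so we may retain (3.2). For $w>0$, the inequalities $w\le e_kq_0$ and $wa\le\Delta_kQ(1)$ imply that

$$1\ge Q(\tfrac12)=\tfrac12\{q_0+Q(1)\}\ge\tfrac12w\{1/e_k+a/\Delta_k\}.$$

Equality throughout is attained by a multiple of (3.3), and by no other pair. The run is therefore unique, with $a_{k+1}=\frac12a_k^2$ and $e_k=1/(2^{2^{k-1}}-1)$. Table 1 compares the two runs.

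TABLE 1
*Exact values of $\Delta_k-\Delta^*$ in the second example*

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Normalization (1.3), choice (3.4) | 1 | 1/3 | 3/13 | 39/217 | 8463/57073 |
| Normalization $Q(\frac12)=1$ | 1 | 1/3 | 1/15 | 1/255 | 1/65535 |

The slow run depends on an unfavourable choice between optimal vertices. We have not determined whether some rule for making such choices gives quadratic convergence under (1.3) for all the data of Theorem 3(ii). That theorem provides another remedy, since its conclusion holds with probability one if the normalization is drawn once, from a distribution with a density, before the first iteration.
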